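# On the Optimal Stability of Consistent Learning Under Every Distribution

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kutin and Niyogi, and Rubinstein and Simma, showed that Empirical Risk Minimization on a finite class is exponentially stable under a unique risk minimizer, and stable only at rate $m^{-1/2}$ under several. This paper determines what remains of that phase transition for arbitrary classes and arbitrary consistent algorithms. We find all rates of CV, training and weak hypothesis stability that are achievable under every distribution. If the class has no infinite Littlestone tree, then for any $\psi(m)=o(m)$ a deterministic symmetric algorithm returns one and the same optimal classifier with probability $1-e^{-\psi(m)}$, however noisy the labels and however many the minimizers. Otherwise the best rate for such algorithms is $m^{-1/2}$, and no algorithm achieves $1/m$.

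## I. Introduction

Algorithmic stability goes back to Devroye and Wagner [10], and is now known to characterize learnability [20]. How stable a learning algorithm can be is less well understood. Kutin and Niyogi [14] based their generalization bounds on the assumption that replacing one of $m$ examples matters with only exponentially small probability. They verified this for Empirical Risk Minimization (ERM) on a finite class with a unique risk minimizer. Rubinstein and Simma [18] then proved their conjecture that a second minimizer slows the rate to $m^{-1/2}$. Both results fix the distribution and let $m$ grow. They leave open whether the slow rate is a defect of ERM or a cost of learning, and what happens on infinite classes.

We answer both questions. Call a rate $r(m)$ achievable if some consistent algorithm has stability $O(r(m))$ under every distribution. For every class with at least two classifiers, the achievable rates are exactly the following (Theorem 5.4).

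| Algorithms | No infinite Littlestone tree | Infinite Littlestone tree |
|---|---|---|
| deterministic and symmetric | $r(m)\ge e^{-o(m)}$ | $r(m)=\Omega(m^{-1/2})$ |
| deterministic | $r(m)\ge e^{-o(m)}$ | $r(m)=\Omega(m^{-1}\log m)$ |
| randomized | $r(m)\ge e^{-o(m)}$ | $r(m)=\omega(m^{-1})$ |

The first row is the setting of [14]. The transition thus survives, but it is governed by the class and no longer by the number of minimizers.

The main step is Theorem 3.5. Without an infinite Littlestone tree, every distribution has a classifier, at least as good as any in the class, that one algorithm recovers *exactly*. Recovery fails with nearly exponentially small probability, even if an adversary replaces a prescribed number $o(m)$ of examples. The class may be uncountable and its infimal risk need not be attained.

Infinite Littlestone trees were introduced by Bousquet et al. [2] to characterize exponential learning curves without noise. Hanneke and Moran [11] recently showed that their absence gives excess risk $e^{-o(m)}$ with noise. Small excess risk does not imply fast stability, as ERM on a finite class shows, whereas Theorem 3.5 implies their bound. Malliaris and Moran [15] relate Littlestone classes to eventually correct learning without noise.

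Exact recovery has also been studied with sample sizes that are uniform over distributions. For finite Littlestone dimension and noiseless labels, Bun, Livni and Moran [3] return a fixed classifier with a small constant probability. That probability cannot in general be raised towards one [7], and with noise only finite classes admit such a constant [6]. Our result shows that both obstructions disappear when the sample size may depend on the distribution. Stability of ERM on infinite classes is treated in [4], and minimax trade-offs between stability and accuracy in [5].

Our algorithms may output classifiers outside the class, and we make no claim about their running time. The dependence of constants on the distribution is unavoidable, by Lemma 4.1.

## II. Preliminaries

The input space $\mathcal X$ is Polish, and $\mathcal Z=\mathcal X\times\{-1,1\}$. A distribution $D$ on $\mathcal Z$ has input marginal $\mu$. We use the 0-1 loss $\ell$, with risk $\mathrm R_D$ and empirical risk $\mathrm R_s$. The *Bayes risk* is the least risk of any classifier. As in [2], a *class* is a nonempty set $\mathcal H=\{h(\vartheta,\cdot):\vartheta\in\Theta\}$ with $\Theta$ Polish and $h$ Borel. We write $\mathrm R_D^\star=\inf_{h\in\mathcal H}\mathrm R_D(h)$.

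Measurable means universally measurable. Analytic sets are measurable, and measurability is preserved by composition and by integrating out a variable.

A *learning algorithm* maps each $s\in\mathcal Z^m$ to a classifier $f_s$, with $f_s(x)$ measurable in $(s,x)$. It is *symmetric* if $f_s$ does not depend on the order of $s$. A *randomized* algorithm also reads an independent seed, which is shared when two runs are compared. The sample $s^i$ is $s$ without its $i$th example, and $s^{i,u}$ is $s$ with that example replaced by $u$.

*Definition 2.1:* For $(S,U)\sim D^{m+1}$, the *CV stability* and the *weak hypothesis stability* of an algorithm are

$$\delta^{\rm cv}_m(D)=\max_i\Pr\big(\ell(f_S,U)\ne\ell(f_{S^{i,U}},U)\big),\qquad \delta^{\rm wh}_m(D)=\max_i\Pr\big(f_S\ne f_{S^{i,U}}\big).$$

These are the least $\delta$ for which the algorithm is $(0,\delta)$-stable in the corresponding senses of [14], [18]. Training stability lies between them. We prove upper bounds for $\delta^{\rm wh}$ and lower bounds for $\delta^{\rm cv}$, so the results hold for all three notions.

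*Definition 2.2:* An algorithm is *consistent* for $\mathcal H$ if $\limsup_m\mathbb E\,\mathrm R_D(f_S)\le\mathrm R_D^\star$ for every $D$. A positive sequence $r(m)$ is *achievable* if some consistent algorithm has stability $O(r(m))$ under every $D$. The implied constant may depend on $D$.

A finite sequence $\sigma$ of examples is *realizable* if the set $\mathcal H_\sigma$ of hypotheses that fit it is nonempty. We write $\sigma(x,y)$ for $\sigma$ followed by $(x,y)$.

*Definition 2.3:* An *infinite Littlestone tree* is a family of inputs $x_v$, indexed by the finite words $v$ over $\{-1,1\}$, such that every *branch* $(x_\emptyset,y_1),(x_{y_1},y_2),\dots,(x_{y_1\cdots y_{n-1}},y_n)$ is realizable.

Thresholds on $\mathbb R$ have such a tree. Finite classes, thresholds on $\mathbb N$, and zero sets of polynomials of bounded degree on $\mathbb R^d$ do not. The known result for ERM is as follows.

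*Theorem 2.4 ([14], [18]):* Let $\mathcal H$ be finite, with no two members equal $\mu$-almost everywhere. With one risk minimizer, ERM has $\delta_m^{\rm wh}(D)=e^{-\Omega(m)}$. With more than one, $\delta_m^{\rm cv}(D)$ is $O(m^{-1/2})$ and not $o(m^{-1/2})$.

We will use five standard facts. The first three concern Polish spaces.

- **(F1)** A well-founded analytic relation has countable rank [13, 31.1].
- **(F2)** Countably many analytic sets with empty intersection are contained in Borel sets with empty intersection [13, 28.5].
- **(F3)** A point can be selected measurably from each nonempty section of a Borel subset of a product [13, 18.1].
- **(F4)** A *U-statistic of order $k$* averages a kernel $\mathcal Z^k\to[0,1]$ over all ordered $k$-tuples of distinct sample positions. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\lfloor m/k\rfloor\epsilon^2}$ [12].
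- **(F5)** The empirical distribution function of $n$ i.i.d. reals deviates somewhere from the true one by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$ [16].

## III. Classes Without an Infinite Littlestone Tree

Throughout this section $\mathcal H$ has no infinite Littlestone tree. We build a countable list of estimators, one of which usually returns a fixed optimal classifier. We then find the first such estimator by testing. The test uses the kernels

$$\kappa_n(s,s')=\min_{h\in\mathcal H}\mathrm R_s(h)+\max_{h\in\mathcal H}\big(\mathrm R_{s'}(h)-\mathrm R_s(h)\big)\in[0,1],\qquad s,s'\in\mathcal Z^n .$$

Part 2 of the next lemma can also be derived from Talagrand's work on Glivenko–Cantelli classes [21].

*Lemma 3.1:* For every $D$:

1. There is a Borel classifier $g$ with $\mathrm R_D(g)=\mathrm R^\star_D$ such that every finite sequence labelled by $g$ is realizable.
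2. $\mathrm R_D^\star=\inf_n\mathbb E\,\kappa_n$, where the expectation is under $D^{2n}$.

*Proof:* Take hypotheses whose risks tend to $\mathrm R_D^\star$. If no subsequence converged pointwise, every infinite set of indices would be split into two infinite sets by the labels at some input. Splitting repeatedly would give an infinite Littlestone tree. So some subsequence has a pointwise limit $g$, which proves part 1.

For part 2, let $\chi_k(\sigma)$ be the probability that $\mathcal H_\sigma$ shatters $k$ independent inputs drawn from $\mu$. Call $\sigma$ *large* if $\limsup_k\chi_k(\sigma)^{1/k}>0$. Large sequences are realizable.

Suppose that for every $x$, at most one of $\sigma(x,1)$ and $\sigma(x,-1)$ is large. Fix $\zeta>0$. The sets

$$G_n=\{x:\min_y\chi_k(\sigma(x,y))\le\zeta^k\text{ for all }k\ge n\}$$

increase to $\mathcal X$, so $\mu(G_n)\ge1-\zeta$ for some $n$. If $\mathcal H_\sigma$ shatters $k+1$ inputs and $x$ is one of them, then both classes $\mathcal H_{\sigma(x,\pm1)}$ shatter the rest. Distinguishing whether any of the inputs lies in $G_n$ gives

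$$\chi_{k+1}(\sigma)\le\zeta^{k+1}+(k+1)\zeta^k\qquad(k\ge n).$$

As $\zeta$ is arbitrary, $\sigma$ is not large. Thus every large sequence has an input at which both extensions are large. Since there is no infinite tree, the empty sequence is not large.

Let $\Pi$ be the number of labellings that $\mathcal H$ induces on $2n$ random inputs. By Pajor's lemma [17], $\Pi$ is at most the number of shattered sets of positions. Hence $\mathbb E\Pi\le\sum_k\binom{2n}k\chi_k(\emptyset)=e^{o(n)}$. Symmetrization and the maximal inequality for finite classes give

$$\mathbb E\kappa_n\le\mathrm R_D^\star+\sqrt{2n^{-1}\ln\mathbb E\Pi}\longrightarrow\mathrm R^\star_D .$$

Conversely, $\kappa_n(s,s')\ge\mathrm R_{s'}(h)$ for any minimizer $h$ of $\mathrm R_s$. Averaging over $s'$ gives $\mathbb E\kappa_n\ge\mathrm R_D^\star$. $\square$

The next lemma gives the online predictor of [2]. We need a Borel version, so that equality of two predictors is a measurable event.

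*Lemma 3.2:* There is a Borel map $(\sigma,x)\mapsto p_\sigma(x)\in\{-1,1\}$ with the following property. Write $\sigma\cdot x$ for $\sigma(x,-p_\sigma(x))$. Then for every infinite sequence of inputs, some $\emptyset\cdot x_1\cdots x_n$ is not realizable.

*Proof:* Let $V_0$ be the set of realizable sequences. Let $V_{\alpha+1}$ consist of those $\sigma$ for which some $x$ has both $\sigma(x,\pm1)\in V_\alpha$, and take intersections at limit ordinals. For countable $\alpha$, the set $V_\alpha$ is an analytic subset of $V_0$.

Consider the complete finite trees whose branches are realizable. Extension by one level is an analytic, well-founded relation on them. By induction, a tree whose full-length branches all lie in $V_\alpha$ has rank at least $\alpha$. So (F1) gives a countable $\alpha$ with $\emptyset\notin V_\alpha$.

It now suffices to prove the following for every countable $\alpha$. If $E\subseteq\mathcal Z^n$ is Borel and disjoint from $V_\alpha$, then some Borel $p$ has the stated property with any $\sigma\in E$ in place of $\emptyset$. This is trivial for $\alpha=0$.

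Suppose $E$ misses $V_{\alpha+1}$. The two analytic sets $\{(\sigma,x)\in E\times\mathcal X:\sigma(x,y)\in V_\alpha\}$, $y=\pm1$, are disjoint. By (F2), there is a Borel $p$ on $\mathcal Z^n\times\mathcal X$ that equals $y$ on the set indexed by $y$. Then $\{\sigma\cdot x:\sigma\in E,\ x\in\mathcal X\}$ is Borel and misses $V_\alpha$. The induction hypothesis defines $p$ on longer sequences.

If $\alpha$ is a limit, (F2) partitions $E$ into countably many Borel pieces, each missing some $V_\beta$ with $\beta<\alpha$. On sequences whose first $n$ examples lie in a given piece, use the map for that piece. $\square$

An *estimator* is a measurable map from $\mathcal X^k$, for some $k\ge1$, to finite lists of sequences $\sigma$. It *returns* the pointwise maximum of the corresponding $p_\sigma$, which is $-1$ for the empty list. The pairs of lists that give different classifiers form an analytic set. So the event that two runs return the same classifier is measurable.

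The next proof adapts the tournament of [3], in which two predictors are compared in order to force a mistake. Here there is no bound on the number of mistakes, and we argue with null sets instead of counting.

*Lemma 3.3:* There is a countable family of estimators with the following property. For every $D$, and $g$ as in Lemma 3.1, one of them returns with positive probability a fixed classifier $g'$ that equals $g$ $\mu$-almost everywhere.

*Proof:* By (F3) there is a measurable map $w(\sigma,\sigma')\in\mathcal X$ that gives an input at which $p_\sigma$ and $p_{\sigma'}$ differ, whenever one exists. Sorting its arguments by a Borel linear order makes $w$ symmetric.

For each binary word $u$ we define a procedure that turns independent inputs into a sequence.

- For the empty word, it returns $\emptyset$.
- For $u0$, it runs procedure $u$ to get $\sigma$, and returns $\sigma\cdot X$ for a fresh input $X$.
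- For $u1$, it runs procedure $u$ twice independently to get $\sigma$ and $\sigma'$, and returns $\sigma\cdot w(\sigma,\sigma')$.

These procedures are the estimators. Let $\nu_u$ be the law of the output of procedure $u$.

Consider the Markov chain on pairs $(u,\sigma)$ that starts at $(\emptyset,\emptyset)$. It appends a fair bit to $u$ and extends $\sigma$ accordingly, using $X\sim\mu$ or $\sigma'\sim\nu_u$. Given $u$, the sequence has law $\nu_u$. Call a state *faithful* if $\sigma$ is labelled by $g$. Call it *terminal* if it is faithful and its successor is almost surely not faithful.

We claim that the chain visits a terminal state with positive probability. Call a faithful state *live* if the chain started there almost surely never visits a terminal state. A live state is not terminal, so its successor is faithful with positive probability. Almost every faithful successor is again live. If the initial state were live, we could therefore choose an infinite path of faithful states. All its sequences would be realizable, contrary to Lemma 3.2. This proves the claim.

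So for some $u$, the set $W$ of those $\sigma$ with $(u,\sigma)$ terminal has $\nu_u(W)>0$. Extending a faithful $\sigma$ by $x$ keeps it faithful exactly when $p_\sigma(x)\ne g(x)$. Hence for $\sigma\in W$, the classifier $p_\sigma$ equals $g$ almost everywhere. It also agrees with $g$ at $w(\sigma,\sigma')$ for $\nu_u$-almost every $\sigma'$.

By Fubini's theorem and the symmetry of $w$, for almost every pair in $W^2$ both $p_\sigma$ and $p_{\sigma'}$ agree with $g$ at $w(\sigma,\sigma')$. They then agree with each other there, which forces $p_\sigma=p_{\sigma'}$ on all of $\mathcal X$. So almost all $\sigma\in W$ give the same classifier $g'$. $\square$

*Lemma 3.4:* There are estimators $\Phi_1,\Phi_2,\dots$ such that, for every $D$, one of them returns a fixed classifier of risk $\mathrm R_D^\star$ with probability at least $0.9$.

*Proof:* Let $\mathcal B$ be the set of classifiers given by a countable algebra that generates the Borel sets. It is dense among classifiers in every $L_1(\mu)$.

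Given an estimator from Lemma 3.3, a rational $\theta$, integers $N,n$ and $a\in\mathcal B$, form a new estimator as follows. Run the given one $N$ times independently. Keep the classifiers that occur more than $\theta N$ times and agree with $a$ on $n$ further inputs. Return their pointwise maximum. This defines countably many estimators.

Fix $D$, and take the estimator and the classifier $g'$ of Lemma 3.3. Choose $\theta>0$ smaller than the probability of $g'$ and different from the probability of every classifier. Let $G$ be the finite set of classifiers with probability above $\theta$. Let $G_0\ni g'$ consist of the members of $G$ that equal $g$ almost everywhere.

Now choose $N$, $n$ and $a$, in this order, so that each of the following has probability at least $0.97$.

1. The classifiers that occur more than $\theta N$ times are exactly those in $G$. This is possible because the frequencies of the atoms converge uniformly, while other outputs almost surely do not repeat.
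2. The members of $G$ that agree with $g$ on the $n$ further inputs are exactly those in $G_0$.
3. The classifiers $a$ and $g$ agree on these inputs.

When all three hold, the output is the pointwise maximum of $G_0$. It equals $g$ almost everywhere. $\square$

It remains to choose among the $\Phi_j$. We use tests with a slowly shrinking tolerance, following Cover [8] and Dembo and Peres [9].

*Theorem 3.5:* Suppose $\mathcal H$ has no infinite Littlestone tree, and let $1\le\psi(m)=o(m)$. There is a deterministic symmetric algorithm with the following property. For every $D$ there is a classifier $g_D$ with $\mathrm R_D(g_D)\le\mathrm R^\star_D$ such that, for all large $m$ and outside an event of probability at most $e^{-\psi(m)}$,

$$f_s=g_D\quad\text{for every }s\text{ that differs from }S\text{ in at most }\psi(m)\text{ positions.}$$

In particular the algorithm is consistent, and $\delta_m^{\rm wh}(D)\le e^{-\psi(m)}$ for all large $m$.

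*Proof:* Put $J=\lfloor(m/(\psi(m)+\sqrt m))^{1/4}\rfloor$, which tends to infinity. Let $\Phi_j$ use $k_j$ inputs. On a sample $s$, compute the following for $j,n\le J$ with $k_j\le J$:

- the U-statistic $\hat c_j$ of the event that two runs of $\Phi_j$ return the same classifier;
- the classifier $\hat g_j$, if there is one, that $\Phi_j$ returns on more than half of the ordered $k_j$-tuples of distinct positions;
- the U-statistic $\hat\kappa_n$ of the kernel $\kappa_n$.

Say that $j$ *passes* if $\hat g_j$ exists and

$$\hat c_j\ge\frac34-\frac2J,\qquad\mathrm R_s(\hat g_j)\le\min_{n\le J}\hat\kappa_n+\frac4J.\tag{1}$$

The algorithm returns $\hat g_j$ for the first $j$ that passes, and a constant classifier if none does. It is deterministic and symmetric.

Fix $D$ and let $c_j=\mathbb E\hat c_j$. If $c_j\ge3/4$, then $\Phi_j$ returns some classifier $g_j$ with probability at least $3/4$. Call $j$ *good* if $c_j\ge3/4$ and $\mathrm R_D(g_j)\le\mathrm R^\star_D$. Lemma 3.4 provides a good index. Let $j^\star$ be the first one, and put $g_D=g_{j^\star}$.

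Consider the statistics $\hat\kappa_n$ for $n\le J$ and $\hat c_j$ for $j\le j^\star$. For each $j\le j^\star$ with $c_j\ge3/4$, consider also $\mathrm R_s(g_j)$ and the fraction of tuples on which $\Phi_j$ returns $g_j$. For large $m$, these are at most $J+3j^\star$ U-statistics of order at most $2J$. By (F4), on $S$ they are all within $1/J$ of their means, except with probability

$$2(J+3j^\star)e^{-m/(2J^3)}\le2(J+3j^\star)e^{-J(\psi(m)+\sqrt m)/2}\le e^{-\psi(m)}.$$

Replacing $\psi(m)$ examples moves each statistic by at most $2J\psi(m)/m\le1/J$. So outside the exceptional event, they are all within $2/J$ of their means on every $s$ in the statement.

For such $s$ and large $m$, we have $\hat g_j=g_j$ whenever $j\le j^\star$ and $c_j\ge3/4$. The index $j^\star$ passes, because $\mathrm R_D(g_D)\le\mathbb E\kappa_n$ for every $n$. For $j<j^\star$, either $c_j<3/4$, or Lemma 3.1 gives a fixed $n$ with $\mathrm R_D(g_j)>\mathbb E\kappa_n$. These finitely many strict inequalities do not depend on $m$. Hence every $j<j^\star$ violates (1) once $J$ is large, and $f_s=g_D$. $\square$

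## IV. Lower Bounds from Multiple Risk Minimizers

Let $x$ be an input and $t\in(0,1]$. Let $Q$ be a finitely supported measure on $\mathcal Z$, of mass $1-t$, that gives no mass to the input $x$. Writing $[z]$ for the unit mass at $z$, put

$$D_\eta=Q+t\eta\,[(x,1)]+t(1-\eta)\,[(x,-1)],\qquad0\le\eta\le1 .$$

We call this family a *crossing* if $\mathrm R^\star_{D_\eta}$ equals the Bayes risk for every $\eta$. The optimal label of $x$ then changes at $\eta=1/2$. Every class with at least two classifiers has a crossing with $t=1$.

*Lemma 4.1:* Fix a crossing and a consistent algorithm, and let $\bar\delta_m=\sup_\eta\delta^{\rm cv}_m(D_\eta)$.

1. We have $m\bar\delta_m\to\infty$ and $\delta_m^{\rm cv}(D_{1/2})\ge e^{-o(m)}$.
2. If the algorithm is deterministic, then $\bar\delta_m=\Omega(m^{-1}\log m)$.
3. If it is also symmetric, then $\bar\delta_m=\Omega(m^{-1/2})$.

*Proof:* Let $\phi(s)=\mathbf 1[f_s(x)=1]$, and let $F_m(\eta)$ be its mean under $D_\eta^m$. A wrong label at $x$ costs $t|2\eta-1|$. So consistency gives $F_m(\eta)\to0$ for $\eta<1/2$ and $F_m(\eta)\to1$ for $\eta>1/2$.

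Let $I_i=\Pr(\phi(S^{i,(x,1)})\ne\phi(S^{i,(x,-1)}))$. Differentiating the product measure gives $F_m'(\eta)\le t\sum_iI_i$. The $i$th example and $U$ are the two labellings of $x$ with probability $2t^2\eta(1-\eta)$. Hence $\delta_m^{\rm cv}(D_\eta)\ge2t^2\eta(1-\eta)I_i$, and

$$m\,\delta^{\rm cv}_m(D_\eta)\ge2t\eta(1-\eta)F_m'(\eta).$$

Choose $\epsilon_m\to0$ so slowly that $F_m(1/2+\epsilon_m)-F_m(1/2-\epsilon_m)\ge1/2$ for large $m$. Then some $\eta_m$ within $\epsilon_m$ of $1/2$ has $F'_m(\eta_m)\ge1/(4\epsilon_m)$, so $m\delta_m^{\rm cv}(D_{\eta_m})\to\infty$. The density of $D_{\eta_m}^{m+1}$ with respect to $D_{1/2}^{m+1}$ is at most $(1+2\epsilon_m)^{m+1}=e^{o(m)}$. This proves part 1.

For the other parts, choose for each large $m$ an $\eta\in[1/4,3/4]$ with $F_m(\eta)=1/2$. Then $D_\eta$ lives on a fixed alphabet of $d+1$ examples, each with probability at least a fixed $\rho>0$. Constants below may depend on $d$ and $\rho$.

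As in [14, Theorem 3.16], compare both $f_S$ and $f_{S^{i,U}}$ with $f_{S^{i,U'}}$ at an independent example $U'$. The input of $U'$ is $x$ with probability $t$, so

$$2\delta_m^{\rm cv}(D_\eta)\ge t\Pr\big(\phi(S)\ne\phi(S^{i,U})\big).\tag{2}$$

By [1], a Boolean function with mean $1/2$ on a product of $m$ probability spaces has a coordinate along which it is nonconstant with probability $\Omega(m^{-1}\log m)$. On that event, resampling the coordinate changes $\phi$ with probability at least $\rho^2$. With (2) this proves part 2.

For part 3, view $\phi$ as a function of the counts of the first $d$ letters. By Chebyshev's inequality, the counts lie with probability at least $3/4$ in a cube $B\subset\mathbb Z^d$ of side $L=\Theta(\sqrt m)$ around their mean. By Stirling's formula, each point of $B$ has probability $\Theta(L^{-d})$. So $\phi$ takes each of its values on $\Omega(L^d)$ points of $B$.

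Join each pair of points of $B$ by the lattice path that corrects the coordinates in order. Each edge lies on $O(L^{d+1})$ paths, and $\Omega(L^{2d})$ paths join different values of $\phi$. Hence $\phi$ changes across $\Omega(L^{d-1})$ edges.

The edge from $v$ to $v+e_j$ is traversed when $S$ has counts $v$, its $i$th example is letter $d+1$, and $U$ is letter $j$. These events are disjoint, and each has probability $\Omega(L^{-d})$. The right side of (2) is therefore $\Omega(1/L)$. $\square$

The distribution that attains these polynomial bounds moves with $m$, which is why they do not contradict Theorem 3.5. An infinite tree provides so many crossings that some fixed distribution must be unstable infinitely often.

*Lemma 4.2:* Suppose $\mathcal H$ has an infinite Littlestone tree. If countably many sets, each closed in total variation, cover all distributions, then one of them contains a crossing.

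*Proof:* Let $\mathcal K_0$ consist of the distributions $D$ that are supported on the inputs of some finite branch $(x_1,y_1),\dots,(x_n,y_n)$ and satisfy $D(x_j,y_j)\ge D(x_j,-y_j)$ for all $j$. Any hypothesis that fits the branch attains the Bayes risk of such a $D$.

The closure $\mathcal K$ of $\mathcal K_0$ in total variation is complete. By Baire's theorem, one of the closed sets contains all members of $\mathcal K$ within some distance $t\in(0,1)$ of some $D'\in\mathcal K_0$.

Let $x$ be the node that follows the branch of $D'$. Both labels of $x$ extend the branch, so $x$ is not among its inputs. With $Q=(1-t)D'$, every $D_\eta$ lies in $\mathcal K_0$ and within distance $t$ of $D'$. This family is the required crossing. $\square$

## V. Arbitrary Classes

We now match the lower bounds with algorithms that are *Bayes consistent*: their expected risk tends to the Bayes risk under every $D$. Such algorithms are consistent for every class. Below, $C$ denotes an absolute constant that may change between occurrences.

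*Lemma 5.1:* Let $M\sim\mathrm{Bin}(n,\pi)$, and let $\pi$ and $t/n$ lie in $[1/3,2/3]$. Put $q=\min\{\Pr(M>t),\Pr(M\le t)\}$. Then for $n\ge C$,

$$\Pr(|M-t|\le1)\le Cn^{-1/2}q^{7/8}.$$

*Proof:* Let $v=1+|t-n\pi|/\sqrt n\le\sqrt n$. For integers $l$ within $1+\sqrt n/v$ of $t$,

$$\frac{\Pr(M=l+1)}{\Pr(M=l)}=\frac{(n-l)\pi}{(l+1)(1-\pi)}=e^{O(v/\sqrt n)}.$$

So the probabilities of these integers are within a constant factor of each other. At least $\sqrt n/v$ of them lie on each side of $t$, whence $\Pr(|M-t|\le1)\le Cqv/\sqrt n$. Hoeffding's inequality gives $q\le e^{-2(v-1)^2}$, so $vq^{1/8}\le C$. $\square$

The next algorithm is a histogram rule. The threshold in each cell encodes the earlier decisions, as in the staggered partitions used for deterministic rounding [22].

*Theorem 5.2:* There is a deterministic, symmetric, Bayes consistent algorithm with $\delta^{\rm wh}_m(D)=o(m^{-1/2})$ for every $D$.

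*Proof:* Identify $\mathcal X$ with a Borel subset of $[0,1)$, and assume that $m$ is large. Let $k$ be the largest power of two not exceeding $\ln\ln m$. Put $\tau=1/(100k)$ and $\gamma=\tau2^{-k}$, and split $[0,1)$ into $k$ equal half-open cells.

In cell $j$, let $N_j$ be the number of examples and $P_j$ the number of positive examples. Let $A_j$ be the largest multiplicity of a positive example, or $0$ if there is none. For $j=1,\dots,k$ in turn, set

$$T_j=\max\Big\{A_j,\ P_j-\frac{N_j^2}{10m}\Big\},\qquad\theta_j=\frac12+\tau\Big(1+\sum_{l<j}2^{-l}b_l\Big),\qquad b_j=\mathbf 1[T_j>\theta_jN_j].$$

The algorithm predicts $1$ on cell $j$ if $b_j=1$, and $-1$ otherwise.

Under $D$ conditioned on cell $j$, let $\eta_j$ be the probability of a positive label. Let $\alpha_j\le\eta_j$ be the largest probability of a single positive example. Put

$$\lambda_j=\max\{\alpha_j,\ \eta_j-N_j/(10m)\},\qquad \eta(x)=\Pr(Y=1\mid X=x).$$

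*Consistency.* Let $j$ be the cell of an independent input $X$. Then $N_j\to\infty$ in probability, so $T_j/N_j-\lambda_j\to0$ in probability by (F5). Martingale convergence gives $\eta_j\to\eta(X)$. If $X$ is an atom of $\mu$, then $\alpha_j\to\eta(X)$. Otherwise $N_j/m\to0$ in probability. In both cases $\lambda_j\to\eta(X)$ in probability. Since $\theta_j\to1/2$, the algorithm is Bayes consistent.

*Fragile cells.* Call cell $j$ *fragile* if $|T_j-\theta_jN_j|\le1$. Deleting an example from cell $j$, with the parameters $m,k,\tau$ held fixed, changes $T_j-\theta_jN_j$ by at most one. So the output can change only if that cell is fragile. Comparing both $S$ and $S^{i,U}$ with $S^i$, and using symmetry, gives

$$\delta_m^{\rm wh}(D)\le\frac2m\,\mathbb E\sum_jN_j\mathbf 1[j\text{ is fragile}].\tag{3}$$

Condition on the cell of every example. The $N_j$ and $\lambda_j$ are now fixed, and the contents of different cells are independent. Cells with $N_j\le m^{1/4}$ contribute at most $km^{1/4}$ to the sum.

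Consider any other cell. Call it *regular* if the frequency of positive labels, and that of every single example, is within $\gamma/2$ of its conditional probability. Since $1/\gamma$ is polylogarithmic in $m$, (F5) shows that regularity fails with probability at most $m^{-2}$.

A regular cell can be fragile only if $|\theta_j-\lambda_j|<\gamma$. Different histories $(b_1,\dots,b_{j-1})$ give thresholds at least $2\gamma$ apart. So at most one history satisfies this inequality, and we call it *critical*. If it exists, then

$$1/2<\lambda_j<1/2+3\tau\le0.53.\tag{4}$$

*One cell.* Fix the threshold given by the critical history. Let $q_j\le1/2$ be the probability of the less likely value of $b_j$. We claim that the cell is fragile with probability at most

$$CN_j^{-1/2}q_j^{7/8}+C/m.\tag{5}$$

In a regular cell, every example of conditional probability at most $1/2$ has multiplicity below $\theta_jN_j-1$. Omitting such examples from the maximum that defines $A_j$ affects neither $b_j$ nor fragility. We therefore omit them, which changes the relevant probabilities by at most $m^{-2}$.

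If $\alpha_j\le1/2$, we are then comparing $P_j\sim\mathrm{Bin}(N_j,\eta_j)$ with a threshold in $[0.5N_j,0.62N_j]$. By (4), $\eta_j\in[0.5,0.63]$. Lemma 5.1 gives (5).

If $\alpha_j>1/2$, let $A$ be the multiplicity of the example with that probability, and let $B=P_j-A$. The statistic becomes $A+\max\{0,B-N_j^2/(10m)\}$. By (4), $\alpha_j\le0.53$ and $\eta_j-\alpha_j\le0.13$, so regularity implies $B\le0.14N_j$. Given any such value of $B$,

$$A\sim\mathrm{Bin}\big(N_j-B,\ \alpha_j/(1-\eta_j+\alpha_j)\big),$$

and $A$ is compared with a threshold in $[0.36N_j,0.52N_j]$. Lemma 5.1 applies conditionally. The mean over $B$ of its parameter $q$ is at most $q_j+m^{-2}$, so Jensen's inequality gives (5).

*All cells.* Let $E_j$ be the event that the critical history of cell $j$ occurs and $b_j$ takes its less likely value. Put $a_j=\Pr(E_j)$. For $j<l$, either $E_j$ and $E_l$ are disjoint, or the critical history of $l$ implies $E_j$ and so $a_l\le a_j/2$. Thus the events with $a_j\in(2^{-n-1},2^{-n}]$ are disjoint, and

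$$\sum_ja_j^{7/6}\le\sum_{n\ge0}2^{-n/6}\le C.$$

Let $\bar N$ be the largest $N_j$ among the cells that satisfy (4), or $0$ if there are none. Multiply (5) by $N_j$ and by the probability of the critical history, and sum over $j$. By Hölder's inequality, the result is at most

$$C+C\sum_jN_j^{1/2}a_j^{7/8}\le C+C\bar N^{1/4}\Big(\sum_jN_j\Big)^{1/4}\Big(\sum_ja_j^{7/6}\Big)^{3/4}\le C+C(\bar Nm)^{1/4}.$$

With (3), this yields

$$\delta^{\rm wh}_m(D)\le Cm^{-1/2}\,\mathbb E(\bar N/m)^{1/4}+o(m^{-1/2}).$$

It remains to show that $\bar N/m\to0$ in probability. Fix $\epsilon>0$. With probability tending to one, every cell with $N_j\ge\epsilon m$ has mass at least $\epsilon/2$. For large $m$, every such cell contains one of the finitely many atoms $x$ of mass at least $\epsilon/2$.

For the cell of such an atom, both $\alpha_j$ and $\eta_j$ tend to $\eta(x)$. If $\eta(x)>1/2$, then eventually $\lambda_j>1/2+3\tau$. If $\eta(x)\le1/2$, then eventually $\alpha_j\le1/2$ and $\eta_j-\epsilon/10\le1/2$, so $\lambda_j\le1/2$. In either case (4) fails. $\square$

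Thus the lower bound of Theorem 2.4, at a fixed distribution, can be avoided for every class. Giving up symmetry improves the rate further. The position-selection device below is that of winnowing [19].

*Lemma 5.3:* There is a deterministic Bayes consistent algorithm with $\delta_m^{\rm wh}(D)=O(m^{-1}\log m)$ for every $D$. If $mr(m)\to\infty$, there is a randomized one with $\delta_m^{\rm wh}(D)=O(r(m))$.

*Proof:* For the second claim, apply the algorithm of Theorem 5.2 to a uniformly random set of $\min\{m,\lceil mr(m)\rceil\}$ positions.

For the first claim, let $n=\lfloor m/2\rfloor$. Record the cell and label of each of the first $n$ examples, and read the result as a cyclic word. Let $t$ be the first starting position of its lexicographically least rotation. Arrange the next $n$ examples in a cycle too. Apply the algorithm of Theorem 5.2 to the $\lceil\ln m\rceil$ of them that start at position $t$. These examples are i.i.d. from $D$, so the algorithm is Bayes consistent.

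If $D$ is a point mass, stability is trivial. Otherwise there is a $c>0$ such that, for large $m$, no letter has probability above $1-c$. Let $L=\lceil3c^{-1}\ln m\rceil$. Two cyclic windows of length $L$ with different starts coincide with probability at most $(1-c)^L$, as is seen by revealing the letters in order. So all windows are distinct, except with probability at most $1/m$. On that event $t$ is the start of the least window, and is uniformly distributed.

Suppose this event holds for both $S$ and $S^{i,U}$. Their outputs agree unless position $i$ lies in the least window of one of them, or among the selected examples. This has probability $O(L/m)$. $\square$

*Theorem 5.4:* Let $|\mathcal H|\ge2$. The following hold for each of CV, training and weak hypothesis stability.

1. If $\mathcal H$ has no infinite Littlestone tree, then $r$ is achievable if and only if $r(m)\ge e^{-o(m)}$. Deterministic symmetric algorithms suffice.
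2. If $\mathcal H$ has an infinite Littlestone tree, then $r$ is achievable
   - by a deterministic symmetric algorithm if and only if $r(m)=\Omega(m^{-1/2})$;
   - by a deterministic algorithm if and only if $r(m)=\Omega(m^{-1}\log m)$;
   - by a randomized algorithm if and only if $mr(m)\to\infty$.

*Proof:* In part 1, sufficiency is Theorem 3.5 with $\psi(m)=\max\{1,-\ln r(m)\}$. Necessity is Lemma 4.1(1), applied to a crossing with $t=1$.

In part 2, sufficiency is Theorem 5.2 and Lemma 5.3. For necessity, suppose a consistent algorithm achieves $r$. The sets

$$\{D:\delta_m^{\rm cv}(D)\le Mr(m)\text{ for all }m\},\qquad M=1,2,\dots,$$

cover all distributions. They are closed, because each $\delta_m^{\rm cv}$ is continuous in total variation. By Lemma 4.2, one of them contains a crossing. On that crossing $\bar\delta_m\le Mr(m)$, and the three conditions follow from the three parts of Lemma 4.1. $\square$
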